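\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathcal G}
\newcommand{\m}{\mathfrak m}
\newcommand{\Qb}{\overline Q}

\begin{document}
\title{Convergence of the Discretized EIT Optimal Control Problem,\\
Uniformly in the Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite difference scheme of Abdulla and Seif for the optimal control
formulation of Electrical Impedance Tomography (EIT) with one current pattern. Their
convergence theorem concerns dimensions 2 and 3 and controls in a ball of fixed radius
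$R$ in a Sobolev space of mixed smoothness. We prove that, on every bounded Lipschitz
domain of dimension $n\ge2$, the optimal values converge uniformly in
$R\in[R_1,\infty]$, for any $R_1$ above the feasibility threshold. When $R=\infty$, the
conductivity is subject only to a positive lower bound. In that case the error at mesh
size $h$ is $O(|\log h|^{-\gamma})$ for $n=2,3$ and $O(h^\gamma)$ for $n\ge4$, with
$\gamma=\gamma(n)>0$. If the control space embeds into a H\"older space, as it does on
a box, the logarithmic bound holds uniformly in $R$. For certain data on the
three-dimensional cube the error for $R=\infty$ is at least $c/|\log h|$, so that no
uniform algebraic rate is possible in 3D.
\end{abstract}

\noindent{\bf Key words}: complete electrode model, control in coefficients, finite
differences, unbounded conductivity, convergence in functional, rate of convergence

\noindent{\bf AMS subject classifications}: 35R30, 49J45, 49M25, 65N06, 65N15, 65N21

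\section{Introduction}

EIT seeks the conductivity of a body from currents and voltages recorded at electrodes
on its surface. Let $Q\subset\R^n$, $n\ge2$, be a bounded connected Lipschitz domain
with boundary $S$ and outer normal $\nu$. The electrodes $E_1,\dots,E_m$ are disjoint
Borel subsets of $S$ of positive surface measure, with contact impedances $Z_l>0$. The
vectors $I,U\in\R^m$ of electrode currents and voltages have zero sum. In the complete
electrode model \cite{SCI}, the conductivity $\sigma$ and the potential $u$ satisfy
\begin{gather}
\nabla\cdot(\sigma\nabla u)=0\ \text{ in }Q,\qquad
\sigma\partial_\nu u=0\ \text{ on }S\setminus\textstyle\bigcup_lE_l,\qquad
u+Z_l\sigma\partial_\nu u=U_l\ \text{ on }E_l,\label{pde}\\
\int_{E_l}\sigma\partial_\nu u=I_l,\qquad l=1,\dots,m.\label{flux}
\end{gather}

{\bf Inverse EIT Problem:} {\it From $Z$, $I$ and a measured voltage vector $U^*$,
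determine $\sigma$ and $u$ so that \eqref{pde}, \eqref{flux} hold with $U=U^*$.}

This is a version of Calder\'on's problem \cite{Cal} with finitely many data. Abdulla
and Seif \cite{AS} treat it as an optimal control problem for $(\sigma,U)$; see also
\cite{ABS}. They discretize by finite differences and prove convergence in functional
and in control for $n=2,3$, without a rate. Their controls lie in a ball of fixed radius
$R$ in a space of mixed smoothness, and their proof rests on the compactness of that
ball. The radius is a regularization parameter and is not part of the data. It is
therefore natural to ask whether the mesh must be refined as $R$ grows, and whether the
scheme converges when the constraint is removed.

The convergence results for finite elements also use compactness of the conductivities.
Gehre, Jin and Lu \cite{GJL} treat fixed $H^1$ and total variation penalties for
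$n=2,3$; see \cite{JXZ,HKQ} for related methods. Rondi \cite{Ro} and Felisi and Rondi
\cite{FR} let a total variation penalty vanish and obtain convergence of the
conductivities. The result of \cite{FR} holds on Lipschitz domains of any dimension. It
assumes two-sided bounds and a true conductivity of bounded variation, and it ties the
mesh and the penalty to the noise level. Rates without regularization are known for a
one-dimensional design problem with bounded coefficients \cite{CCLZ}.

Without an upper bound on $\sigma$, even the form of the equation is unstable. Thin,
highly conducting fibers produce nonlocal limits \cite{BB}, and Camar-Eddine and
Seppecher \cite{CS} showed that for $n\ge3$ diffusion functionals are dense among
Dirichlet forms. In the plane, the maximum principle still gives uniform convergence of
solutions, as shown by Briane and Casado-D\'iaz \cite{BC}. Both mechanisms enter our
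proof in quantitative form.

We show that the optimal values of the scheme of \cite{AS} converge uniformly in $R$,
up to and including $R=\infty$, in every dimension, and we estimate the error. For
$R=\infty$ we do not approximate the conductivity itself. Given a continuous or discrete
potential, we build a different, smooth conductivity that produces almost the same
potential. It is very large near finitely many level sets and is tuned between them by a
fixed point argument. Its derivatives are bounded independently of the original
conductivity.

Sections~\ref{s:not}--\ref{s:disc} fix the notation and the control problems.
Section~\ref{s:main} states the results, Section~\ref{s:pre} contains auxiliary
estimates, and Section~\ref{s:proof} contains the construction and the proofs of the
theorems. Section~\ref{s:con} records what remains open.

\subsection{Notations}\label{s:not}

Put $\zeta=\sum_lZ_l^{-1}1_{E_l}$. In integrals over $S$, $U$ denotes the function
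equal to $U_l$ on $E_l$. Let $\m$ be the sum of Lebesgue measure on $Q$ and surface
measure on $S$, and let $\|\cdot\|$ be the norm of $L_2(\m)$. With $q=2n/(n-1)$ we have
$H^1(Q)\hookrightarrow L_q(\m)$. For $A\subset\Qb$ put
$A^r=\{x\in\Qb:\operatorname{dist}(x,A)<r\}$. The ball of radius $r$ about $0$ is $B_r$.

Constants $C,c>0$ may depend on the fixed data, but never on $h$, $R$ or the control,
unless stated otherwise. Exponents $N$ depend only on $n$. All of them may change from
line to line. We use three standard facts:
\begin{itemize}
\item Points $x,y\in\Qb$ are joined in $\Qb$ by a path of length at most $C|x-y|$.
\item The first Betti number $b_1(\Qb)$ is finite.
\item The closed cubes of a lattice that meet a connected open set are connected to one
another through $(n-1)$-faces.
\end{itemize}

The space of \cite{AS} is defined in any dimension by the norm
\[
\|\sigma\|_{\tilde H^1(Q)}^2=\sum_{\kappa\in\{0,1\}^n}\|D^\kappa\sigma\|_{L_2(Q)}^2 .
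\]
Where explicitly indicated, we assume that
\begin{equation}\label{emb}
\tilde H^1(Q)\hookrightarrow C^{0,\mu}(\Qb)\quad\text{for some }\mu\in(0,\tfrac12].
\end{equation}
This embedding is used in \cite{AS} with $\mu=\frac12$. On a box it follows from the
one-dimensional Sobolev inequality in each variable. It does restrict $Q$: on the unit
ball of $\R^3$, the unbounded function $\log\log\frac{10}{1-x_1}$ belongs to
$\tilde H^1$.

\subsection{EIT Optimal Control Problem}

Fix $\sigma_0,\beta>0$. Let $\F^\infty$ be the set of all $v=(\sigma,U)$ with
$\sigma:Q\to[\sigma_0,\infty)$ measurable and $\sum_lU_l=0$, and put
\[
\F^R=\{v\in\F^\infty:\ \|\sigma\|^2_{\tilde H^1(Q)}+|U|^2\le R^2\},\qquad R<\infty .
\]
This set is nonempty exactly when $R\ge R_0:=\sigma_0|Q|^{1/2}$. The {\it state}
$u=u(v)$ is the unique minimizer in $H^1(Q)$ of
\[
\D(f)=\int_Q\sigma|\nabla f|^2+\int_S\zeta(f-U)^2 .
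\]
It solves \eqref{pde} in the sense that
\begin{equation}\label{weak}
\int_Q\sigma\nabla u\cdot\nabla\eta=\int_S\zeta(U-u)\eta
\qquad\text{whenever }\D(\eta)<\infty .
\end{equation}
The cost functional and the optimal value are
\begin{equation}\label{cost}
\J(v)=\sum_{l=1}^m\Big(\int_{E_l}\zeta(U-u)-I_l\Big)^2+\beta|U-U^*|^2,\qquad
\J_*(R)=\inf_{\F^R}\J .
\end{equation}

\subsection{Discrete Optimal Control Problem}\label{s:disc}

For $\alpha\in\mathbb Z^n$ let $x_\alpha=h\alpha$ and $C_h^\alpha=x_\alpha+[0,h]^n$.
Let $\mathscr A^+$ index the cells that meet $Q$, and let $Q_h$ be their union. Nodes,
edges and faces are those of these cells, and grid functions are defined on the nodes.
We write $f_{\alpha x_i}=(f_{\alpha+e_i}-f_\alpha)/h$, and $f'$ is the multilinear
interpolant of $f$.

Partition $\Qb$ into Borel sets $\Qb_\alpha\subset C_h^\alpha$,
$\alpha\in\mathscr A^+$, and put $\tilde f=f_\alpha$ on $\Qb_\alpha$. Integrals of
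$\tilde f$ over $E_l$ are the electrode sums of \cite{AS}, with the convention that a
piece of an electrode lying on a common face of two cells is counted once. Set
\[
|f|_h^2=h^n\sum_{\rm edges}f_{\alpha x_i}^2,\qquad
\|f\|_h^2=|f|_h^2+\int_S\zeta\tilde f^2,\qquad
\|f\|_{\tilde H_h^1}^2=\sum_{\kappa\in\{0,1\}^n}h^n\sum f_{\alpha\kappa}^2 .
\]
Here $f_{\alpha\kappa}$ is the mixed forward difference corresponding to $D^\kappa$.
The last sum runs over the $\kappa$-faces, that is, the faces spanned by the directions
with $\kappa_i=1$.

The set $\F_h^R$, $R\le\infty$, consists of the pairs $[v]_h=([\sigma]_h,U)$ with
$\sigma_\alpha\ge\sigma_0$, $\sum_lU_l=0$ and
$\|[\sigma]_h\|^2_{\tilde H^1_h}+|U|^2\le R^2$. An edge $[x_\alpha,x_{\alpha+e_i}]$ is
{\it controlled} if $\alpha\in\mathscr A^+$, and then has conductance
$g_\alpha=\sigma_\alpha$. The remaining $O(h^{1-n})$ edges have $g_\alpha=1$. They form
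the stabilizing term of \cite{AS}. The {\it discrete state} $u_h$ minimizes
\[
\D_h(f)=h^n\sum_{\rm edges}g_\alpha f_{\alpha x_i}^2+\int_S\zeta(\tilde f-U)^2 .
\]
Equivalently, for every grid function $\eta$,
\begin{equation}\label{dweak}
h^n\sum_{\rm edges}g_\alpha u_{\alpha x_i}\eta_{\alpha x_i}
=\int_S\zeta(U-\tilde u_h)\tilde\eta .
\end{equation}
The cost $\J_h$ is given by \eqref{cost} with $\tilde u_h$ in place of $u$, and
$\J_{h*}(R)=\inf_{\F_h^R}\J_h$. Finally, $\mathscr P_h[v]_h=(\sigma_h',U)$.

\section{Main Result}\label{s:main}

For $\gamma>0$ and $0<t\le\frac12$ put
\[
\omega(t)=|\log t|^{-\gamma}\quad(n=2,3),\qquad \omega(t)=t^\gamma\quad(n\ge4),
\qquad \omega(0)=0 .
\]
Theorems~\ref{main} and \ref{approx} hold with some $\gamma>0$ depending only on $n$.
Throughout, $h$ is smaller than a constant that does not depend on $R$.

\begin{theorem}\label{main}
Let $Q\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain, and fix $R_1>R_0$.
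\begin{enumerate}
\item[(a)] Convergence in functional is uniform in $R$:
\[
\lim_{h\to0}\ \sup_{R_1\le R\le\infty}|\J_{h*}(R)-\J_*(R)|=0 .
\]
\item[(b)] For $\max(R_1,2)\le R\le\infty$, with no relation between $R$ and $h$,
\[
|\J_{h*}(R)-\J_*(R)|+|\J_{h*}(R)-\J_*(\infty)|\le C\big(\omega(h)+\omega(1/R)\big).
\]
\item[(c)] If \eqref{emb} holds, the supremum in (a) is at most $C|\log h|^{-\gamma}$.
\item[(d)] Fix $R\in[R_1,\infty)$, and let $[v]_h\in\F^R_h$ satisfy
$\J_h([v]_h)-\J_{h*}(R)\to0$. Then $\mathscr P_h[v]_h\in\F^R$ and
$\J(\mathscr P_h[v]_h)\to\J_*(R)$. These controls are weakly precompact in
$\tilde H^1(Q)\times\R^m$, and each limit point $v_*$ is optimal. Along a subsequence,
$u_h'\to u(v_*)$ weakly in $H^1(Q)$, strongly in $L_2(\m)$ and almost everywhere. Under
\eqref{emb}, $\{\sigma_h'\}$ is also precompact in $C^{0,\mu'}(\Qb)$ for $\mu'<\mu$.
\end{enumerate}
\end{theorem}

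The theorem of \cite{AS} corresponds to (d), together with (a) for a single finite $R$,
when $n=2,3$. The main step toward (a)--(c) is the following statement, which does not
involve the cost.

\begin{theorem}[Approximation Theorem]\label{approx}
Let $\Lambda$ exceed a constant. Let $u$ be the state of any $(\sigma,U)\in\F^\infty$,
or let $u=\tilde u_h$ for any $([\sigma]_h,U)\in\F_h^\infty$ with $h\le1/\Lambda$. Then
there is $\bar\sigma\in C^\infty(\R^n)$ with
\begin{equation}\label{appr}
\bar\sigma\ge\sigma_0,\qquad\|\bar\sigma\|_{C^n(\R^n)}\le\Lambda,\qquad
\|u(\bar\sigma,U)-u\|\le C|U|\,\omega(1/\Lambda).
\end{equation}
For each $U$, the Hausdorff distance in $L_2(\m)$ between the set of all states and the
set of all $\tilde u_h$ is at most $C|U|\,\omega(h)$.
\end{theorem}

In particular, discrete near-minimizers for $R=\infty$ yield a minimizing sequence of
smooth controls. We claim no convergence of the conductivities themselves in that case.
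In three dimensions the logarithm cannot be avoided.

\begin{theorem}\label{lower}
On $Q=(0,1)^3$ there are data with three electrodes such that, for all small $h$,
\[
\J_{h*}(\infty)-\J_*(\infty)\ge c/|\log h| .
\]
\end{theorem}

\section{Preliminary Results}\label{s:pre}

States are defined for all $U\in\R^m$ and depend linearly on $U$, and constant voltages
give constant states. When estimating states we may therefore assume that $U$ is
{\it normalized}: $0\le U_l\le1$. Truncation and comparison with zero then give
\begin{equation}\label{energy}
0\le u,u_h\le1,\qquad \D(u)+\D_h(u_h)+\|u\|_{H^1}+\|u_h\|_h\le C .
\end{equation}
By lower semicontinuity and monotone convergence,
$u(\min(\sigma,M),U)\to u(\sigma,U)$ weakly in $H^1$ as $M\to\infty$. Hence we may take
$\sigma$ bounded in the proof of Theorem~\ref{approx}.

\begin{lemma}\label{interp}
For every grid function $f$,
\[
\|f'-\tilde f\|\le Ch^{1/2}|f|_h,\qquad
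\|f'\|_{H^1(Q)}+\|\tilde f\|_{L_q(\m)}\le C\|f\|_h,\qquad
\|f'\|_{\tilde H^1(Q)}\le\|f\|_{\tilde H^1_h}.
\]
On each cell,
\begin{equation}\label{cell}
\int_{\rm cell}|D^\kappa f'|^2\le 2^{|\kappa|-n}h^n
\sum_{\kappa\text{-faces of the cell}}f_{\alpha\kappa}^2 .
\end{equation}
\end{lemma}

\begin{proof}
On a cell, $D^\kappa f'$ interpolates the numbers $f_{\alpha\kappa}$ multilinearly in
the remaining variables, so Jensen's inequality gives \eqref{cell}. A $\kappa$-face lies
in at most $2^{n-|\kappa|}$ cells, which gives the third inequality.

The oscillations $o_\alpha$ of $f$ on the cells satisfy
$h^{n-2}\sum o_\alpha^2\le C|f|_h^2$, and $\m(\Qb_\alpha)\le Ch^{n-1}$. Hence, for
$p\ge2$,
\[
\|f'-\tilde f\|_{L_p(\m)}\le Ch^{\frac{n-1}p-\frac{n-2}2}|f|_h .
\]
The exponent is $\frac12$ for $p=2$ and $\frac1{2n}$ for $p=q$. The Friedrichs and
Sobolev inequalities for $f'$ finish the proof.
\end{proof}

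We use the mollifier of Ern and Guermond. By \cite[Lemma 2.1]{EG}, after rescaling the
parameter, for small $\epsilon$ there are diffeomorphisms
$\Phi_\epsilon={\rm id}+O(\epsilon)$ in $C^2$ such that
$\Phi_\epsilon(Q+B_\epsilon)+B_{2\epsilon}\subset Q$. With a smooth probability density
$\varphi$ supported in $B_1$, put
\[
T_\epsilon f(x)=\int f(\Phi_\epsilon(x)+\epsilon y)\varphi(y)\,dy,
\qquad x\in Q+B_\epsilon .
\]

\begin{lemma}\label{moll}
We have $|D^kT_\epsilon f|\le C\epsilon^{-k}\|f\|_{L_\infty}$ for $k=1,2$, and
$\|T_\epsilon f-f\|\le C\epsilon^{1/2}\|f\|_{H^1}$. If $w,w^*\ge0$ and
$w(x)\le w^*(y)$ whenever $|x-y|\le C\epsilon$, then
\begin{equation}\label{wt}
\int_Qw|\nabla T_\epsilon f|^2\le(1+C\epsilon)
\int_{\{y\in Q:\ \operatorname{dist}(y,S)>\epsilon\}}w^*|\nabla f|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the kernel gives the first bound. Jensen's inequality and a change of
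variables give \eqref{wt}. Finally,
$\|T_\epsilon f-f\|_{L_2(Q)}\le C\epsilon\|f\|_{H^1}$ by \cite[Theorem 3.5]{EG}, and
$\|g\|_{L_2(S)}^2\le C\|g\|_{L_2(Q)}\|g\|_{H^1}$ for all $g\in H^1(Q)$.
\end{proof}

We apply $T_\epsilon$ to interpolants only when $\epsilon\ge2\sqrt n\,h$. The right side
of \eqref{wt} then involves only controlled edges with $C_h^\alpha\subset Q$.

\begin{lemma}\label{poin}
Let $A\subset\Qb$ be connected, $r$ small and $f\in H^1(Q)$. Let $a$ be the mean of $f$
over $Q\cap(x+B_{cr})$ for some $x\in A$. Then
$\|f-a\|_{L_q(A^{cr},\m)}\le r^{-N}\|\nabla f\|_{L_2(A^r)}$.
\end{lemma}

\begin{proof}
Cover $A$ by $O(r^{-n})$ balls of radius $cr$ centered in $A$, one of them at $x$. On
each tripled ball, intersected with $\Qb$, the local Sobolev--Poincar\'e and trace
inequalities bound the deviation of $f$ from its mean by
$r^{-N}\|\nabla f\|_{L_2(A^r)}$. If two balls meet, their triples overlap in a subset of
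$Q$ of volume at least $cr^n$, so their means differ by a quantity of the same form.
Since $A$ is connected, any two balls are linked by a chain of $O(r^{-n})$ balls.
\end{proof}

The next lemma compares the two states when the conductivity is regular.

\begin{lemma}\label{cons}
Let $0<\mu\le\frac12$, $\Lambda\ge1$ and $h\le\delta\le c$, and let $U$ be normalized.
Suppose that $\sigma,\sigma_\alpha\ge\sigma_0$,
$\|\sigma\|_{C^{0,\mu}(\Qb)}\le\Lambda$, and
\[
|\sigma_\alpha-\sigma|\le\Lambda\delta\ \text{ on each }C_h^\alpha\subset Q,\qquad
h^n\sum_{\alpha\in\mathscr A^+,\ C^\alpha_h\not\subset Q}\sigma_\alpha\le\Lambda\delta .
\]
Put $\epsilon=\delta^{1/4}$, and let $f$ be the grid function of nodal values of
$T_\epsilon u$. Then
\begin{equation}\label{two}
\D_h(f)\le\D(u)+C\Lambda\delta^{\mu/4},\qquad
\D(T_\epsilon u_h')\le\D_h(u_h)+C\Lambda\delta^{\mu/4},
\end{equation}
and $\|\tilde u_h-u\|^2\le C\Lambda\delta^{\mu/4}$.
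\end{lemma}

\begin{proof}
By the derivative bounds of Lemma~\ref{moll}, the edge sum in $\D_h(f)$ is at most
$\int_Q\sigma|\nabla T_\epsilon u|^2+C\Lambda\delta\epsilon^{-3}$. Apply \eqref{wt} with
$w=\sigma$ and $w^*=\sigma+C\Lambda\epsilon^\mu$. The boundary terms differ by
$O(\epsilon^{1/2})$, and the first inequality follows from \eqref{energy}. The second
follows from \eqref{wt} with the same weights, together with \eqref{cell} and
Lemma~\ref{interp}.

Since $\D_h(u_h)\le\D_h(f)$, we obtain
\[
c\|T_\epsilon u_h'-u\|_{H^1}^2\le\D(T_\epsilon u'_h)-\D(u)\le C\Lambda\delta^{\mu/4}.
\]
It remains to note that $\|T_\epsilon u_h'-\tilde u_h\|^2\le C\epsilon$.
\end{proof}

Without \eqref{emb}, controls in $\F^R$ may be unbounded. The following lemma covers
that case.

\begin{lemma}\label{qual}
Fix $R<\infty$. Let $([\sigma]_h,U^h)\in\F_h^R$, $\sigma_h'\to\sigma$ in $L_2(Q)$ and
$U^h\to U$. Then $u_h'\to u(\sigma,U)$ weakly in $H^1(Q)$, and the costs converge to
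$\J(\sigma,U)$. The same holds for sequences of continuous controls in $\F^R$.
\end{lemma}

\begin{proof}
Constants here may depend on $R$. Let $u=u(\sigma,U)$, and let $\D^M$ be the energy with
coefficient $\min(\sigma,M)$. Along a subsequence, $u_h'\rightharpoonup w$ in $H^1$ and
$\tilde\sigma_h\to\sigma$ almost everywhere. The piecewise constant forward differences
of $u_h$ converge weakly to $\nabla w$. Hence $\liminf\D_h(u_h)\ge\D^M(w)$ for every
$M$, and so $\liminf\D_h(u_h)\ge\D(w)$.

Choose $\eta\in C_c^\infty(\R^n)$ with $|\eta|\le C$ and $\D^{2M}(\eta)\le\D(u)+1/M$.
The function $\vartheta(t)=\min\{1,(2-t/M)_+\}$ satisfies, for $t,t'>0$,
\[
t\vartheta(t)^2\le\min(t,2M),\qquad 1-\vartheta(t)\le t/M,\qquad
t|\vartheta(t)-\vartheta(t')|^2\le3|t-t'|^2/M .
\]
For the last bound, note that $t\le2M+|t-t'|$ unless the left side vanishes. The
competitor $\vartheta(\sigma_\alpha)\eta(x_\alpha)$ has differences
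$\vartheta(\sigma_\alpha)\eta_{\alpha x_i}
+\eta_{\alpha+e_i}\vartheta(\sigma)_{\alpha x_i}$.
Since $|[\sigma]_h|_h+\|\tilde\sigma_h\|\le C$, it gives
\[
\limsup\D_h(u_h)\le\D(u)+CM^{-1/2}.
\]
Thus $\D(w)\le\D(u)$, so $w=u$. Compactness of the trace and Lemma~\ref{interp} give
convergence of the costs. For continuous controls $\sigma_k$, use the competitor
$\vartheta(\sigma_k)\eta$.
\end{proof}

For a continuous or discrete control $v$, put $v^t=(1-t)v+t(\sigma_0,0)$. Then
$(1-t)\sigma\le\sigma^t\le\sigma$. Subtracting the two identities \eqref{weak} and
testing with the difference of the states gives
\begin{equation}\label{shrink}
|\J(v^t)-\J(v)|\le Ct(1+|U|^2),\qquad v\in\F^\infty,\quad 0\le t\le\tfrac12 .
\end{equation}

\begin{lemma}\label{discr}
Let $R_1\le R<\infty$ and $(\sigma,U)\in\F^R$. There is $[\sigma]_h$ such that each
$\sigma_\alpha$ is an average of values of $\sigma$ within distance $Ch^{1/4}$ of
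$x_\alpha$, and $([\sigma]_h,U)^t\in\F_h^R$ for $t=C|\log h|^{-1/2}$. Moreover,
$\sigma_h'\to\sigma$ in $L_2(Q)$.
\end{lemma}

\begin{proof}
Take a finite smooth partition of unity $\pi_j\ge0$ near $\Qb$, subordinate to Lipschitz
charts and the interior. Choose smooth probability densities $\varphi_j$, compactly
supported in the corresponding cones, so that on
$\operatorname{supp}\pi_j\cap(Q+B_{c\epsilon})$ convolution with the rescaled kernel
$\varphi_{j,\epsilon}$ uses only values in $Q$. Put
$\sigma_\epsilon=\sum_j\pi_j\,(\varphi_{j,\epsilon}*\sigma)$ and
$f_\kappa=1_QD^\kappa\sigma$. On $Q+B_{c\epsilon}$,
\[
D^\kappa\sigma_\epsilon=\varphi_\epsilon*f_\kappa+\sum_j\sum_{\kappa'\le\kappa}
D^{\kappa-\kappa'}\pi_j\ (\varphi_{j,\epsilon}-\varphi_\epsilon)*f_{\kappa'} .
\]
The kernels $\varphi_j-\varphi$ have mean zero. By Plancherel's theorem, the squared
$L_2$ norms of the double sum, added over dyadic $\epsilon$, total at most
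$C\|\sigma\|^2_{\tilde H^1(Q)}$. Hence some $\epsilon\in[h^{1/2},h^{1/4}]$ satisfies
\[
\|\sigma_\epsilon\|_{\tilde H^1(Q+B_{c\epsilon})}\le(1+\delta)\|\sigma\|_{\tilde H^1(Q)},
\qquad\delta=C|\log h|^{-1/2}.
\]

Let $\sigma_\alpha$ be the mean of $\sigma_\epsilon$ over $C_h^\alpha$. By Jensen's
inequality, $\|[\sigma]_h\|_{\tilde H_h^1}$ obeys the same bound. For small $h$, the
discrete norm of $(\sigma_0,0)$ is at most $R'=(R_0+R_1)/2$. Also
$(1-t)(1+\delta)R+tR'\le R$ for $t=\delta R_1/(R_1-R')$. Finally,
$\sigma_\epsilon\to\sigma$ in $L_2(Q)$, and
$\|\sigma_h'-\sigma_\epsilon\|_{L_2(Q)}\le CRh$ by Poincar\'e's inequality.
\end{proof}

The last lemma is the classical Courant--Lebesgue argument, carried up to the boundary
and to the grid.

\begin{lemma}\label{cont}
Let $n=2$, let $U$ be normalized and let $\epsilon$ be small. If $u$ is the state of a
bounded conductivity, then $|u(x)-u(y)|\le C|\log\epsilon|^{-1/2}$ for $x,y\in Q$ with
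$|x-y|\le\epsilon$. If $h\le\epsilon$, the same holds for any discrete state and nodes
$x,y$.
\end{lemma}

\begin{proof}
In the first case $u$ is continuous in $Q$ by elliptic regularity, and below we read
$h=0$, omit tildes and use the $H^1$ norm for $\|\cdot\|_h$.

Let $u(x)-u(y)=3\lambda>0$ and $t_0=u(x)-\lambda$. Let $A$ be the component of
$\{u>t_0\}$ containing $x$, in $Q$ or in the grid graph. For $t\ge t_0$ put
$f_t=(u-t)_+1_A$, and let $\phi(t)$ be the surface measure of $S\cap\{\tilde f_t>0\}$.
Testing the state equation with $f_t$ and using $q=4$ gives
\[
\|f_t\|_h^2\le C\int_S\tilde f_t\le C\phi(t)^{3/4}\|f_t\|_h,\qquad\text{hence}\qquad
\phi(t')\le C\frac{\phi(t)^3}{(t'-t)^4}\quad(t'>t).
\]
Stampacchia's iteration \cite[Ch.~II, Lemma B.1]{KS} shows that $\phi(t)$, and with it
$f_t$, vanishes for $t=t_0+C\phi(t_0)^{1/2}$. Therefore
$\lambda^2\le C(\operatorname{diam}A+h)$. The same holds for the component $A'$ of
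$\{u<u(y)+\lambda\}$ containing $y$.

So either $\lambda\le C\epsilon^{1/4}$, which suffices, or each circle about $x$ of
radius $r\in(\epsilon,\sqrt\epsilon)$ meets both $A$ and $A'$. On the grid we include
their edges. Extend $u$, or its interpolant on $Q_h$, to a function $\bar u$ on $\R^2$
with $\int|\nabla\bar u|^2\le C$. The integral of $|\nabla\bar u|^2$ over almost every
such circle is at least $\lambda^2/(2\pi r)$. Integration in $r$ gives
$\lambda^2|\log\epsilon|\le C$.

It remains to construct $\bar u$ on the grid. Let $F_\alpha$, $\alpha\in\mathbb Z^2$, be
the cell means of a Sobolev extension of $u_h'|_Q$. Their discrete Dirichlet energy is
bounded. By the cone condition, each node of $Q_h$ is joined by at most $C$ edges of
$Q_h$ to a cell inside $Q$. On that cell, $F$ is the mean of the four values of $u_h$.
These paths have bounded overlap, so $\sum_{\rm nodes}|u_\alpha-F_\alpha|^2\le C$. Let
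$\bar u$ interpolate $u_\alpha$ at the nodes of $Q_h$ and $F_\alpha$ elsewhere.
\end{proof}

\section{Approximation Theorem and Convergence of the Discrete Optimal Control
Problems}\label{s:proof}

\subsection{Construction of a Smooth Conductivity}

In this subsection and the next, $U$ is normalized. Let $s=1/K$ with $K$ a large
integer, and put $\tau=s^2$. Fix a smooth staircase function $\theta$ with
\[
\theta(t)=ks\ \text{ if }|t-ks|\le2\tau,\ k\in\mathbb Z,\qquad
0\le\theta'\le1+Cs,\qquad|\theta''|\le C/\tau .
\]
Let $V:\Qb\to[0,1]$ be $L$-Lipschitz, $L\ge1$. A path in $\Qb$ is {\it short} if $V$
oscillates on it by less than $\tau/4$. With $\rho=c\tau/L$, any two points at distance
at most $\rho$ are joined by a short path. We use a coarse version of the Reeb graph of
$V$.
\begin{itemize}
\item A {\it sheet} of level $k$ is a component of $\{x\in\Qb:|V-ks|<\tau\}$ that meets
$\{V=ks\}$.
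\item A {\it slab} of band $k$ is a component $X$ of $\{x\in\Qb:ks<V<(k+1)s\}$ that is
not contained in a sheet. Its {\it body} $X^\circ$ is the nonempty part of $X$ outside
all sheets.
\end{itemize}
Sheets and slabs form a relatively open cover of $\Qb$, while sheets and bodies
partition it. A short path that meets $\{V\in s\mathbb Z\}$ lies in a sheet.
Consequently,
\begin{equation}\label{short}
\text{a short path that meets }X^\circ\text{ lies in }X .
\end{equation}
Every sheet and every slab thus contains a relative ball of radius $\rho$, so there are
finitely many.

Let $\G$ be the connected bipartite graph whose vertices are the sheets and slabs, two
being adjacent if they intersect. A subordinate partition of unity maps $\Qb$ to $\G$.
Since the vertices are path-connected sets, every cycle of $\G$ is homotopic to the
image of a loop. So $\G$ has at most $b_1(\Qb)$ independent cycles.

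Let $\mathcal W(V)$ be the class of functions $\xi:\Qb\to[-1,1]$ that are constant on
each sheet and, on each slab $X$, have the form
\[
\xi=a_X+w_X\theta(V),\qquad a_X\in\R,\quad 0\le w_X\le2,
\]
where $w_X=0$ unless $X$ meets sheets of two different levels.

\begin{proposition}\label{real}
Suppose that $\int_Q|\nabla V|^2\le C$ and
\begin{equation}\label{H}
\sigma_0\int_Q\nabla V\cdot\nabla\xi\le\int_S\zeta(U-V)\xi+Cs
\qquad\text{for all }\xi\in\mathcal W(V).
\end{equation}
Then there is a smooth $\bar\sigma\ge\sigma_0$ with
$\|\bar\sigma\|_{C^n(\R^n)}\le(L/s)^N$ and $\|u(\bar\sigma,U)-V\|\le Cs^{1/(8n)}$.
\end{proposition}

\begin{proof}
{\it Step 1. Pruning.} Give each vertex of $\G$ a mass: the $\m$-measure of the sheet,
or of the body of the slab. As long as some vertex has degree one and mass at most
$\sqrt s$, delete it and add its mass to its neighbor. Call the resulting graph $\G'$.

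The deleted vertices form trees, called {\it twigs}, each attached by one edge to a
vertex of $\G'$. We identify a twig with the union of its sheets and bodies, which has
measure at most $\sqrt s$. The {\it cluster} of a vertex of $\G'$ is its sheet or body
together with its twigs. The clusters partition $\Qb$.

At most $C/\sqrt s$ vertices of $\G'$ have mass above $\sqrt s$, and all leaves are
among them. The number of vertices of degree at least three is at most the number of
leaves plus $2b_1(\Qb)$. Call a band {\it bad} if it contains a slab of $\G'$ whose mass
exceeds $\sqrt s$ or whose degree in $\G'$ is not two, and {\it good} otherwise. There
are at most $C/\sqrt s$ bad bands.

\medskip
{\it Step 2. A network.} Let $X_j$ be those slabs of $\G'$ in good bands whose two
neighbors in $\G'$ have different levels. Their clusters $\Omega_j$ are the
{\it resistors}, and $\m(\Omega_j)\le\sqrt s$. Remove the $X_j$ from $\G'$. For each
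remaining component, the union of its clusters is a {\it conductor} $P_i$. It is a union
of sheets and whole slabs, and is relatively open and connected. Put $P=\bigcup_iP_i$.

For a sheet of $\G'$ of level $k$ in $P_i$, let $t_i$ be $s$ times the number of good
bands among $0,\dots,k-1$. This does not depend on the sheet, because within a component
the level changes only across bad bands. If $\G'$ is a single slab, use its band as $k$.
The lower and upper neighbors of $X_j$ in $\G'$ lie in conductors $P_{j^-}$ and
$P_{j^+}$, and $t_{j^+}-t_{j^-}=s$. The set $O_j=P_{j^-}\cup\Omega_j\cup P_{j^+}$ is
connected.

If $X_j$ has band $k$, put $\psi_j=\theta(V)/s-k$ on $X_j$, and extend $\psi_j$
continuously to each twig of $X_j$ by the constant $0$ or $1$. For a vector $y=(y_i)$
define the Lipschitz function
\[
\hat y=y_i\ \text{ on }P_i,\qquad
\hat y=y_{j^-}+(y_{j^+}-y_{j^-})\psi_j\ \text{ on }\Omega_j .
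\]
A path from $\Omega_j$ to its complement must meet $X_j^\circ$. If the path is short, it
lies in $X_j$ by \eqref{short} and ends in a sheet, so $\theta(V)$ is constant along it.
Therefore
\begin{equation}\label{sep}
\Omega_j^\rho\subset O_j,\qquad \hat y=y_i\ \text{ on }P_i^\rho\ \text{ for every }y .
\end{equation}
In particular, distinct resistors are at distance at least $\rho$, and so are distinct
conductors.

We claim that
\begin{equation}\label{tV}
\|\hat t-V\|\le Cs^{1/(4n)} .
\end{equation}
Let $Y$ be a vertex of $\G'$ of level or band $k$. Then $|\hat t-ks|\le C\sqrt s$ on its
cluster, and $|V-ks|\le s$ on $\overline Y$. For a twig $T$ attached to $Y$, the function
$1_T$ is locally constant outside $\overline Y$, so $f_T=(|V-ks|-2s)_+1_T$ is Lipschitz.
The twigs are disjoint, and the H\"older and Sobolev inequalities give
\[
\sum_T\|f_T\|^2\le\sum_T\m(T)^{1/n}\|f_T\|_{L_q(\m)}^2
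\le Cs^{1/(2n)}\sum_T\|f_T\|_{H^1}^2\le Cs^{1/(2n)} .
\]
This proves \eqref{tV}.

If $|y_i|\le1$ and $0\le y_{j^+}-y_{j^-}\le2s$ for all $i,j$, then
$\hat y\in\mathcal W(V)$ and
$\nabla\hat t\cdot\nabla\hat y\le(1+Cs)\nabla V\cdot\nabla\hat y$. For such $y$,
\eqref{H} and \eqref{tV} give
\begin{equation}\label{H2}
\sigma_0\int_Q\nabla\hat t\cdot\nabla\hat y\le\int_S\zeta(U-\hat t)\hat y+Cs^{1/(4n)} .
\end{equation}

\medskip
{\it Step 3. Tuning the resistors.} Choose $\chi_j,\chi\in C^\infty(\R^n;[0,1])$ with
$C^k$ norms $O(\rho^{-k})$, equal to $1$ within distance $\rho/6$ of $\Omega_j$ and of
$P$ respectively, and to $0$ beyond distance $\rho/3$. Let $M$ be a large power of
$1/\rho$. For $\sigma_j\in[\sigma_0,M]$, $j\ge1$, put
\[
\bar\sigma=M\chi+(1-\chi)\Big(\sigma_0+\sum_j(\sigma_j-\sigma_0)\chi_j\Big).
\]
Then $\bar\sigma\ge\sigma_0$ and $\|\bar\sigma\|_{C^n}\le CM\rho^{-n}$. By \eqref{sep},
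$\bar\sigma=\sigma_j$ wherever $\nabla\psi_j\ne0$ in $\Omega_j$.

Let $p=u(\bar\sigma,U)$. Let $p_i$ be its mean over a fixed relative ball of radius
$c\rho$ centered in $P_i$, and put $d_j=p_{j^+}-p_{j^-}$ and $z=p-\hat p$. There are at
most $C\rho^{-n}$ conductors, and $\bar\sigma=M$ on $P^{\rho/6}$. Lemma~\ref{poin} and
\eqref{energy} therefore give
\begin{equation}\label{zP}
\|z\|_{L_q(P,\m)}\le\rho^{-N}M^{-1/2},
\end{equation}
with $N$ independent of $M$. If $\sigma_j=M$, the same lemma applied to $O_j$ gives
$|d_j|\le\rho^{-N}M^{-1/2}<s$.

Consider the continuous map that replaces each $\sigma_j$ by the point of $[\sigma_0,M]$
nearest to $\sigma_j+|d_j|-s$. By Brouwer's theorem it has a fixed point, which we now
use. By the last estimate no $\sigma_j$ equals $M$, and hence
\begin{equation}\label{compl}
|d_j|\le s,\qquad\text{and}\qquad|d_j|=s\ \text{ whenever }\sigma_j>\sigma_0 .
\end{equation}

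It follows that $|\nabla\hat p|\le C|\nabla V|$, so $\|z\|_{H^1}\le C$. Within $\Qb$ the
gradients $\nabla\chi_j$ vanish outside $P$, so \eqref{zP} yields
$\sum_j\|\chi_jz\|_{H^1}^2\le C$. Applying the H\"older and Sobolev inequalities on each
$\Omega_j$, as for the twigs, and \eqref{zP} on $P$, we get
\begin{equation}\label{z}
\|z\|\le Cs^{1/(4n)} .
\end{equation}

\medskip
{\it Step 4. Comparison.} Put $y_i=t_i-p_i$. Then $|y_i|\le1$ and
$y_{j^+}-y_{j^-}=s-d_j\in[0,2s]$, so \eqref{H2} applies. We test the equation for $p$
with
\[
\eta=\hat y-bz,\qquad b=\sum_j(1-d_j/s)\chi_j\in[0,2].
\]

On $\Omega_j$ we have $\nabla\eta=(1-d_j/s)\big((s+d_j)\nabla\psi_j-\nabla p\big)$.
Completing the square gives
\[
\bar\sigma\nabla p\cdot\nabla\eta\le
\sigma_j\frac{(s-d_j)(s+d_j)^2}{4s}|\nabla\psi_j|^2 .
\]
The fraction vanishes when $|d_j|=s$. By \eqref{compl} we may therefore replace
$\sigma_j$ by $\sigma_0$. The fraction is at most $s(s-d_j)-\frac12(s-d_j)^2$, so
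\begin{equation}\label{onO}
\bar\sigma\nabla p\cdot\nabla\eta\le
\sigma_0\nabla\hat t\cdot\nabla\hat y-\frac{\sigma_0}2|\nabla\hat y|^2
\quad\text{on }\Omega_j .
\end{equation}

On $P$ we have $\nabla\eta=-b\nabla p-z\nabla b$, so
$\bar\sigma\nabla p\cdot\nabla\eta\le C\rho^{-1}M|\nabla p||z|$. Let $\lambda=M^{-1/4}$.
Testing \eqref{weak} with the truncation of $p-p_i$ to $[-\lambda,\lambda]$ gives
$\int_{\{|p-p_i|\le\lambda\}}\bar\sigma|\nabla p|^2\le C\lambda$. From this and
\eqref{zP},
\[
M\int_{P\cap\{|z|\le\lambda\}}|\nabla p|^2\le\rho^{-N}M^{-1/4},\qquad
M\int_{P\cap\{|z|>\lambda\}}z^2\le M\lambda^{2-q}\int_P|z|^q\le\rho^{-N}M^{-(q-2)/4}.
\]
We also know that $M\int_P|\nabla p|^2\le C$ and $M\int_Pz^2\le\rho^{-N}$. The
Cauchy--Schwarz inequality on the two parts of $P$ now gives
\begin{equation}\label{onP}
\int_P\bar\sigma\nabla p\cdot\nabla\eta\le\rho^{-N}\big(M^{-1/8}+M^{-(q-2)/8}\big)\le s,
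\end{equation}
once the power defining $M$ is large enough in terms of $n$.

By \eqref{z}, $\int_S\zeta(U-p)\eta=\int_S\zeta(U-\hat p)\hat y+O(s^{1/(4n)})$. Combining
this with \eqref{weak}, \eqref{onO}, \eqref{onP} and \eqref{H2}, we find
\[
\frac{\sigma_0}2\int_Q|\nabla\hat y|^2+\int_S\zeta\hat y^2\le Cs^{1/(4n)} .
\]
Hence $\|\hat y\|\le Cs^{1/(8n)}$. Since $p-V=z-\hat y+(\hat t-V)$, the proposition
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{approx}}

We construct $V$ satisfying the hypotheses of Proposition~\ref{real} and
$\|V-u\|\le Cs$. In the discrete case $u$ means $\tilde u_h$ in norms and boundary
integrals, and $T_\epsilon$ acts on a grid function through its multilinear interpolant.

\medskip\noindent{\bf The case $n=2$.}
Let $\epsilon=\exp(-s^{-6})$ and $V=T_\epsilon u$, so that $L=C/\epsilon$. By
Lemma~\ref{cont},
\begin{equation}\label{unif}
|V(x)-u(y)|\le Cs^3\qquad\text{when }|x-y|=O(\epsilon).
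\end{equation}
Let $\xi\in\mathcal W(V)$. For $x\in\Qb$ define a nondecreasing function $W_x$ on $\R$
by $W_x=a_X+w_X\theta$ if $x\in X^\circ$, and $W_x\equiv\xi(x)$ if $x$ lies in a sheet.
Then $\xi(x)=W_x(V(x))$. Moreover,
\begin{equation}\label{local}
W_x=W_y\ \text{ on }[V(x)-\tau/2,V(x)+\tau/2]\qquad\text{when }|x-y|=O(\epsilon).
\end{equation}
Indeed, $x$ and $y$ are joined by a short path, by \eqref{unif}. If it meets no body, it
lies in one sheet. Otherwise it lies in a slab $X$ by \eqref{short}. Then either both
ends are in $X^\circ$, or one end is in a sheet and $\theta$ is constant on the interval.
In each case \eqref{local} holds.

We have $\nabla\xi=w\nabla V$ with $w(x)=W_x'(V(x))$. In the continuous case put
$\eta(y)=W_y(u(y))$. By \eqref{local}, $\eta\in H^1(Q)$ and
$\nabla\eta=\bar w\nabla u$, where $\bar w(y)=W_y'(u(y))\ge0$. By \eqref{unif} and
$|\theta''|\le C/\tau$, we have $|\eta-\xi|\le Cs^3$, and $w(x)\le\bar w(y)+Cs$ when
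$|x-y|=O(\epsilon)$. Now \eqref{wt} and \eqref{weak} give
\[
\sigma_0\int_Qw|\nabla V|^2\le\int_Q\sigma\bar w|\nabla u|^2+Cs
=\int_S\zeta(U-u)\eta+Cs,
\]
which implies \eqref{H}.

In the discrete case put $\eta_\alpha=W_{y_\alpha}(u_\alpha)$, where $y_\alpha$ is a
point of $\Qb$ nearest to $x_\alpha$. By \eqref{local} and the mean value theorem, on
each edge $\eta_{\alpha x_i}=\bar w_{\alpha i}u_{\alpha x_i}$ with
$\bar w_{\alpha i}\ge0$, and $w(x)\le\bar w_{\alpha i}+Cs$ when
$|x-x_\alpha|=O(\epsilon)$. Then \eqref{wt}, \eqref{cell} and \eqref{dweak} give
\eqref{H} in the same way.

\medskip\noindent{\bf The case $n\ge3$.}
For $0\le k<K$ put $F_k(t)=\min\{s,(t-ks)_+\}$, and define
\[
a_k=\int_Q\nabla u\cdot\nabla F_k(u)\qquad\text{or}\qquad
a_k=h^n\sum_{\text{controlled edges}}u_{\alpha x_i}F_k(u)_{\alpha x_i}.
\]
Then $a_k\ge0$ and $\sum_ka_k\le C$. Testing the state equation with a monotone function
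of $u$ gives the classical level set inequality
\begin{equation}\label{level}
\sigma_0\sum_kw_ka_k\le\int_S\zeta(U-u)W(u)
\quad\text{for }W=\text{const}+\sum_kw_kF_k,\quad w_k\ge0 .
\end{equation}
Only \eqref{level}, $0\le u\le1$ and the $H^1$ bound on $u$ will be used.

\medskip
{\it Smoothing.} Mollification may move energy from one band to another. We prevent this
by a change of the dependent variable. Let $\epsilon=s^6$. For $\lambda$ in the simplex
$\{\lambda_k\ge0,\ \sum_k\lambda_k=1\}$, put
\[
F^\lambda=\sum_k\lambda_kF_k,\qquad f^\lambda=T_\epsilon(F^\lambda(u)),\qquad
A_k(\lambda)=\int_{Q\cap\{F^\lambda(ks)<f^\lambda<F^\lambda((k+1)s)\}}|\nabla f^\lambda|^2 .
\]
The $A_k$ are continuous, because a gradient vanishes almost everywhere on each level
set. By \eqref{wt},
\[
\sum_kA_k(\lambda)\le(1+C\epsilon)\sum_k\lambda_k^2a_k .
\]
On the grid this also uses \eqref{cell} and the Cauchy--Schwarz bound
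$(F^\lambda(u)_{\alpha x_i})^2\le u_{\alpha x_i}\sum_k\lambda_k^2F_k(u)_{\alpha x_i}$.
Since $\sum_k\lambda_k^2\ge s$, the $K$ closed sets
\[
\Sigma_k=\big\{\lambda:\ \lambda_k^2\big((1+C\epsilon)a_k+s^2\big)-A_k(\lambda)\ge s^4\big\}
\]
cover the simplex. On $\Sigma_k$ we have $\lambda_k\ge cs^2$. Each face is therefore
covered by the sets belonging to its vertices. By the Knaster--Kuratowski--Mazurkiewicz
lemma \cite{KKM}, the $\Sigma_k$ have a common point $\lambda$.

For this $\lambda$, the bijection $F^\lambda:[0,1]\to[0,s]$ has a $Cs^{-2}$-Lipschitz
inverse. Hence $V_0=(F^\lambda)^{-1}(f^\lambda)$ satisfies
\begin{equation}\label{V0}
\operatorname{Lip}V_0\le Cs^{-7},\qquad\|V_0-u\|\le Cs,\qquad
\int_{\{ks<V_0<(k+1)s\}}|\nabla V_0|^2\le(1+C\epsilon)a_k+s^2 .
\end{equation}

\medskip
{\it Connecting the level sets.} As in \cite{BB,CS}, we exploit the small capacity of
thin tubes. Let $d=cs^9$. Let $D_j$ be the closed cubes of the lattice $d\mathbb Z^n$
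that meet $\Phi_{\sqrt nd}(Q)$, with lowest corners $z_j$. They lie in $Q$ and are
connected through faces. Every point of $\Qb$ is joined to one of them by a path of
length $O(d)$. For $c$ small, $V_0$ oscillates by at most $\tau/8$ on each cube and on
each such path.

For every two cubes with a common $(n-1)$-face, join their points
$z_j+\frac d3(1,\dots,1)$ by a segment. Call the union $\Gamma^+$. Define $\Gamma^-$
likewise, with $\frac{2d}3$. A point of $\Gamma^+$ has at least $n-1$ coordinates
congruent to $d/3$ modulo $d$, and a point of $\Gamma^-$ has at least $n-1$ congruent to
$2d/3$. Since $n\ge3$, the two sets are at distance at least $d/3$ in the maximum norm.

Put $r=d^4$. Let $r_0=r\exp(-s^{-19})$ if $n=3$, and $r_0=r/2$ if $n\ge4$. Let $\ell(t)$
equal $1$ on $[0,r_0]$, $\log(r/t)/\log(r/r_0)$ on $[r_0,r]$, and $0$ beyond $r$. Define
\[
G=\ell(\operatorname{dist}_\infty(\cdot,\Gamma^+))
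-\ell(\operatorname{dist}_\infty(\cdot,\Gamma^-)),\qquad V=\Pi(V_0+G),
\]
where $\Pi$ is the projection onto $[0,1]$. The set $\{G\ne0\}$ lies inside
$\bigcup_jD_j$ and has volume at most $C(r/d)^{n-1}\le Cd^6$. Also
\[
\int|\nabla G|^2\le\frac{Cd^{1-n}}{\log^2(r/r_0)}\int_{r_0}^rt^{n-4}\,dt\le Cs .
\]
Thus
\begin{equation}\label{tube}
\|V-u\|\le Cs,\qquad\int_{\{G\ne0\}}|\nabla V|^2\le Cs,\qquad L\le C/r_0 .
\end{equation}

All fibers of $G$ in a cube $D_j$ are connected. To see this, note that for $0<t\le r$
the $t$-neighborhood of $\Gamma^\pm$ in $D_j$ is a central cube with prisms attached to
some of its faces. Its relative boundary consists of the free faces of the central cube
and the lateral faces of the prisms. All of these meet the $(n-2)$-skeleton of the
central cube, which lies in this boundary and is connected for $n\ge3$. This covers the
values in $(-1,1)\setminus\{0\}$. The fibers over $\pm1$ are closed neighborhoods of the
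same shape. In the zero fiber, the segment between two points can be rerouted along the
boundaries of the two $r$-neighborhoods. By compactness, the preimage in $D_j$ of every
closed interval is connected as well.

We deduce that {\it $V$ has exactly one sheet of each level $k=0,\dots,K$}. The sets
\[
H_j=\{x\in D_j:\ |\Pi(V_0(z_j)+G(x))-ks|\le\tau/2\}
\]
are connected, lie in $\{|V-ks|<\tau\}$, and contain $D_j\cap\{|V-ks|\le\tau/8\}$. On
the common face of two adjacent cubes, $G$ takes every value in $[-1,1]$. So their sets
$H_j$ meet, and $V$ takes the value $ks$. Hence $\bigcup_jH_j$ lies in one sheet. If
$V(x)=ks$ and $x$ is outside the cubes, follow a path of length $O(d)$ from $x$ until it
first meets a cube. On it $G=0$ and $|V-ks|\le\tau/8$, so $x$ lies in the same sheet.

\medskip
{\it Verification of \eqref{H}.} Let $\xi\in\mathcal W(V)$ have the value $\xi_k$ on the
sheet of level $k$. Since $\G$ is connected, each band $k$ contains a slab meeting both
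adjacent sheets. On all such slabs $w_X=w_k:=(\xi_{k+1}-\xi_k)/s\in[0,2]$, and on the
others $w_X=0$. With $W=\xi_0+\sum_kw_kF_k$ we have $|\xi-W(V)|\le2s$. By \eqref{V0} and
\eqref{tube},
\[
\int_Q\nabla V\cdot\nabla\xi\le(1+Cs)\sum_kw_k\int_{\{ks<V<(k+1)s\}}|\nabla V|^2
\le\sum_kw_ka_k+Cs .
\]
Now \eqref{level} and $\|V-u\|\le Cs$ give \eqref{H}. The bound
$\int_Q|\nabla V|^2\le C$ also follows from \eqref{V0} and \eqref{tube}.

\medskip\noindent{\bf Choice of $s$.}
Proposition~\ref{real} gives $\|u(\bar\sigma,U)-u\|\le Cs^{1/(8n)}$ and
$\|\bar\sigma\|_{C^n}\le\Lambda(s)$, where $\Lambda(s)=\exp(s^{-20})$ for $n=2,3$ and
$\Lambda(s)=s^{-N}$ for $n\ge4$. The condition $h\le1/\Lambda(s)$ ensures
$\epsilon\ge2\sqrt n\,h$. Taking the least $s=1/K$ with $\Lambda(s)\le\Lambda$ proves
\eqref{appr}.

Let $\bar u_h$ be the piecewise constant interpolant of the discrete state for the nodal
values of $\bar\sigma$. Lemma~\ref{cons}, with $\mu=\frac12$ and $\delta=h$, gives
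\begin{equation}\label{nodal}
\|\bar u_h-u(\bar\sigma,U)\|\le C|U|h^{1/32}\qquad\text{if }\Lambda\le h^{-1/16}.
\end{equation}
Taking $\Lambda=h^{-1/16}$ and decreasing $\gamma$ gives the bound on the Hausdorff
distance. \qed

\subsection{Proof of Theorem~\ref{main}}

The control $(\sigma_0,0)$ is admissible in all the problems and has cost
$|I|^2+\beta|U^*|^2$. So all optimal values are bounded, and only controls with
$|U|\le C$ matter. For these, the cost is a Lipschitz function of the state in $L_2(\m)$.

\medskip
(b) We may assume that $R$ is large. Apply Theorem~\ref{approx}, with
$\Lambda=\min(cR,h^{-1/16})$, to a control in $\F^\infty$ or $\F_h^\infty$ with
$|U|\le C$. Then $(\bar\sigma,U)\in\F^R$, and its nodal restriction lies in $\F_h^R$. By
\eqref{appr} and \eqref{nodal},
\[
\max\{\J_*(R),\J_{h*}(R)\}\le\min\{\J_*(\infty),\J_{h*}(\infty)\}
+C\omega(1/\Lambda)+Ch^{1/32}.
\]
The optimal values are nonincreasing in $R$, so all four lie between this minimum and
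this maximum. Part (b) follows after decreasing $\gamma$.

\medskip
(d) Lemmas~\ref{discr} and \ref{qual} give $\limsup\J_{h*}(R)\le\J_*(R)$. By
Lemma~\ref{interp}, $\mathscr P_h[v]_h$ lies in the weakly compact set $\F^R$. Along any
subsequence converging weakly to some $v_*$, the conductivities converge in $L_2(Q)$.
Lemma~\ref{qual} then gives
\[
\lim\J_{h*}(R)=\lim\J_h([v]_h)=\lim\J(\mathscr P_h[v]_h)=\J(v_*)\ge\J_*(R).
\]
So $v_*$ is optimal, and the three quantities tend to $\J_*(R)$ without passing to a
subsequence. The remaining assertions follow from Lemma~\ref{qual} and the Rellich and
Arzel\`a--Ascoli theorems.

\medskip
(a) By (b) and the proof of (d), $\J_{h*}(R)\to\J_*(R)$ for each $R\in[R_1,\infty]$. If
$R_1\le R<R'<\infty$ and $t=(R'-R)/(R'-R_0)$, then $v\mapsto v^t$ maps $\F^{R'}$ into
$\F^R$. By \eqref{shrink}, $\J_*$ is continuous on $[R_1,\infty)$. Letting $h\to0$ in
(b) shows that it is continuous at $\infty$. Monotone functions that converge pointwise
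to a continuous function on a compact interval converge uniformly.

\medskip
(c) For $R\ge h^{-\mu^2/32}$, use (b). For smaller $R$ we apply Lemma~\ref{cons} with
$\Lambda=CR$ and $\delta=h^{\mu/4}$. It bounds the difference of the states by
$Ch^{\mu^2/64}$.

By \eqref{emb} and Lemma~\ref{interp}, the lemma applies to any $[v]_h\in\F_h^R$ and its
interpolant. Indeed, the sum over the boundary cells is at most $CRh^{1/2}$ by the
Cauchy--Schwarz inequality. Hence $\J_*(R)\le\J_{h*}(R)+Ch^{\mu^2/64}$. For $v\in\F^R$,
it also applies to $v^t$ and the discrete control $([\sigma]_h,U)^t$ of
Lemma~\ref{discr}. With \eqref{shrink}, this gives
$\J_{h*}(R)\le\J_*(R)+C|\log h|^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{lower}}

We choose data for which a nearly optimal control must connect two opposite faces by a
wire. On the grid, such a wire has capacity at least $c/|\log h|$.

\medskip
{\it The data.} Let $\sigma_0=\beta=1$ and $Z=(1,1,\frac13)$, and take the following
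subsets of $S$:
\[
E_1=\{x_1=0\},\qquad E_2=\{x_1=1\},\qquad E_3=\{x_2=0,\ \tfrac13<x_1<\tfrac23\}.
\]
If $a(u)\in\R^3$ is the vector of the means of $u$ over the electrodes, the vector of
currents is $U-a(u)$. Put $Y=(1,1,-2)$, $b=(3,-3,0)$ and $U^\circ=Y+b=(4,-2,-2)$. Let
$w=u(1,Y)$, $a^\circ=a(w)$ and $I^\circ=U^\circ-a^\circ$. Choose
\[
I=I^\circ-\tfrac14(Y-b),\qquad U^*=U^\circ-\tfrac14(a^\circ+b-Y).
\]
Both vectors have zero sum, since \eqref{weak} with $\eta=1$ gives $\sum_la^\circ_l=0$.

The function $w$ is symmetric under $x_1\mapsto1-x_1$. Hence $b\cdot a^\circ=0$, and for
every Lipschitz $W$,
\[
\int_Q\nabla w\cdot\nabla W(w)=\int_S\zeta(Y-w)W(w)=\int_S\zeta(U^\circ-w)W(w).
\]
Also $-2\le w\le1$. After normalization, $w$ thus satisfies \eqref{level} for the
voltages $U^\circ$. The proof of Theorem~\ref{approx} shows that $w$ is a limit in
$L_2(\m)$ of states with these voltages. Therefore
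\[
\J_*(\infty)\le\J^\circ:=|I^\circ-I|^2+|U^\circ-U^*|^2 .
\]

\medskip
{\it Nearly optimal discrete states are close to $w$.} For a grid function $f$ put
\[
\Psi(f)=\|f\|_h^2-2Y\cdot a(\tilde f)+Y\cdot a^\circ .
\]
This equals $\D_h(f)-\D(w)$ for the control $(1,Y)$. Let $w^h$ be the nodal values of
$T_\epsilon w$, with $\epsilon=h^{1/4}$. By \eqref{two}, $\Psi(w^h)\le Ch^{1/8}$ and
$\min\Psi\ge-Ch^{1/8}$. The parallelogram identity gives
\[
\tfrac12\|f-w^h\|_h^2\le\Psi(f)+Ch^{1/8}.
\]

Take any $[v]_h\in\F_h^\infty$, with voltages $U$ and state $u_h$. Put
$\delta U=U-U^\circ$ and $\delta I=U-a(\tilde u_h)-I^\circ$. All conductances are at
least $1$, so \eqref{dweak} gives $\|u_h\|_h^2\le U\cdot a(\tilde u_h)$. Hence
\begin{align*}
\Psi(u_h)&\le(a^\circ+b-Y)\cdot\delta U+(Y-b)\cdot\delta I
+|\delta U|^2-\delta U\cdot\delta I\\
&=2(\J_h([v]_h)-\J^\circ)-|\delta U|^2-2|\delta I|^2-\delta U\cdot\delta I .
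\end{align*}
It follows that
\begin{equation}\label{coer}
\|u_h-w^h\|_h^2+|\delta U|^2\le4(\J_h([v]_h)-\J^\circ)+Ch^{1/8}.
\end{equation}

\medskip
{\it The wire.} The function $w$ is not constant. Let $\bar m>-2$ be its essential
supremum. Even reflections extend $w$ harmonically to $(0,\frac13)\times\R^2$. By the
strong maximum principle, its supremum $m'$ over $\{\frac1{12}\le x_1\le\frac14\}$ is
less than $\bar m$. Fix $t\in(m',\bar m)$, so that $t>-2$. Then $w>t$ on a subset of
$E_2$ of positive measure. Otherwise, by symmetry, $(w-t)_+$ would vanish on
$E_1\cup E_2$, and testing with it would give $w\le t$ in $Q$.

We may suppose that $\J_h([v]_h)-\J^\circ\le1/|\log h|$. For small $h$, \eqref{coer}
shows that $U_2,U_3<t$ and that $u_\alpha>t$ at some node for which
$\Qb_\alpha\cap E_2$ has positive measure. Let $A$ be the component of this node in
$\{u_h>t\}$. Test \eqref{dweak} with $(u_h-t)_+1_A$. The left side is nonnegative, while
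$E_2\cup E_3$ contributes a negative amount to the right side. So $A$ reaches a cell
meeting $E_1$. Every lattice plane $x_1=kh\in[\frac19,\frac29]$ therefore contains a node
where $f:=u_h-w^h\ge t-m'$.

In each such plane we use the two-dimensional discrete Sobolev inequality
\cite[Section 4.9]{BS},
\[
\max f_\alpha^2\le C|\log h|\;h^2\sum\big(f_\alpha^2+f_{\alpha x_2}^2+f_{\alpha x_3}^2\big).
\]
Multiply by $h$, sum over the planes, and apply the discrete Friedrichs inequality on the
box $Q_h$. This gives $\|u_h-w^h\|_h^2\ge c/|\log h|$. By \eqref{coer},
$\J_h([v]_h)\ge\J^\circ+c/|\log h|$ for small $h$, uniformly in $[v]_h$. \qed

\section{Conclusions}\label{s:con}

For one current pattern and any bounded Lipschitz domain, the optimal values of the
finite difference scheme of \cite{AS} converge without any smoothness constraint or upper
bound on the conductivity. The mesh size and the regularization radius may tend to their
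limits independently. The unregularized problem is approximated at an algebraic rate for
$n\ge4$ and at least at a logarithmic rate for $n=2,3$. In 3D no algebraic rate holds in
general.

The exponents produced by the proof are small and have not been optimized. We do not know
whether $1/|\log h|$ is the exact worst-case order in 3D, or whether the rate in 2D is
algebraic. The construction uses the level sets of a single potential, so it does not
cover several simultaneous current patterns.

\end{document}
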